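# Unconditional Guarantees for k-Means Clustering of Persistence Diagrams via Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well k-means on the top $J$ persistence landscapes solves k-means in the bottleneck distance. Lee and Kim [2026] calibrate the two objectives by assuming a bi-Lipschitz inequality with an unspecified constant. We remove this assumption. The key step is an inverse stability theorem: the bottleneck distance is at most three times the sum of the sup-norm differences of the landscapes, however many points the diagrams have. For every distribution, this calibrates the two risks with factor $3J$, plus the height of the first discarded landscape. For $J\ge2$, no factor below $2J$ is possible. An $L^p$ form of the theorem gives a guarantee for ordinary Hilbert-space k-means that is sharp up to an absolute constant.

## 1 INTRODUCTION

Persistence diagrams record the multiscale topology of data, and the bottleneck distance is their standard stable metric [Cohen-Steiner et al., 2007]. Clustering diagrams directly requires repeated matching and barycenter computations [Turner et al., 2014, Lacombe et al., 2018]. A cheaper route is to cluster their persistence landscapes [Bubenik, 2015], which lie in a vector space.

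Lee and Kim [2026] give a theoretical basis for this route. They compare the top $J$ landscapes by the average of the $J$ sup-norm distances, and bound the diagram-space excess risk through the landscape risk (their Theorems 4.5 and 4.6). These bounds rest on their Assumption 2: the landscape distance from a diagram to its assigned center must be at least $\alpha$ times the bottleneck distance. Their analysis does not determine when such an $\alpha>0$ exists, or how small it can be. Their Theorem 4.6 also assumes a uniform deviation bound.

Known results do not supply $\alpha$. When the landscape distance is the supremum over all levels, no inverse Lipschitz bound holds [Bubenik, 2020, Section 6]. Ayhan and Needham [2025] show that this distance is locally, but not coarsely, equivalent to the bottleneck distance, and that the two agree when all births are zero. The $L^p$ estimates of Bubenik and Zhao [2025] and Bubenik [2026] bound landscape distances from above. Lower bounds are available for other, purpose-built embeddings of diagrams with a bounded number of points [Bate and Garcia Pulido, 2024, Mitra and Virk, 2024, Majhi et al., 2026].

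We show that the obstruction disappears when the levels are summed. Any two finite diagrams $D,D'$ with landscapes $\lambda,\lambda'$ satisfy
$$d_B(D,D')\le 3\sum_{j\ge1}\|\lambda_j-\lambda'_j\|_\infty .$$
Consequently, the assumption of Lee and Kim holds globally with $\alpha=1/(3J)$ whenever truncation at level $J$ discards nothing. When something is discarded their assumption can fail, but the calibration survives with an explicit additive term. We also prove the uniform deviation bound for diagrams in a bounded window, with a rate independent of $J$ and of the number of points.

A second issue is that standard k-means minimizes a Hilbert norm, whereas the bounds above use sup norms. We therefore prove an inverse Hölder inequality in every $L^p$. It yields a bottleneck guarantee for Hilbert-space k-means followed by the snapping step of Lee and Kim.

Finally, we give lower bounds. The Hilbert-space guarantee is attained up to an absolute constant, and for $J\ge2$ the best calibration factor lies between $2J$ and $3J$. We do not determine its exact value.

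## 2 PRELIMINARIES

**Persistence Diagrams.** A *persistence diagram* is a finite multiset of points $(a,b)\in\mathbb R^2$ with $a<b$. Points are always counted with multiplicity. A diagram *lies in the window* $[0,T]$ if $0\le a<b\le T$ for all its points.

**Bottleneck Distance.** In a partial matching of two diagrams, a matched pair costs its $\ell^\infty$ distance and an unmatched point $(a,b)$ costs $(b-a)/2$. The *bottleneck distance* $d_B$ is the minimum, over partial matchings, of the largest cost.

**Persistence Landscapes.** The $j$-th landscape $\lambda_j=\Lambda_j(D)$ assigns to $t$ the $j$-th largest of the numbers $\max\{0,\min\{t-a,b-t\}\}$, $(a,b)\in D$. It is zero if $|D|<j$. Each $\lambda_j$ is 1-Lipschitz, and for $h>0$,
$$\lambda_j(t)\ge h\iff \#\{(a,b)\in D: a\le t-h,\ b\ge t+h\}\ge j. \tag{1}$$
The stability theorem [Bubenik, 2015, Theorem 13] states that
$$\|\Lambda_j(D)-\Lambda_j(D')\|_\infty\le d_B(D,D')\quad\text{for all } j. \tag{2}$$

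## 3 SETUP AND NOTATIONS

We follow the conventions of Lee and Kim [2026]. Fix $J\ge1$ and write $\Lambda=(\Lambda_1,\dots,\Lambda_J)$. For a $J$-tuple of functions, set
$$\|f\|_p:=\frac1J\sum_{j=1}^J\|f_j\|_p,\qquad 1\le p\le\infty .$$

**Truncation Height.** Let $\mathcal X$ be a family of diagrams containing the data and the admissible centers. The setting of Lee and Kim is $\mathcal X=\operatorname{supp}(P)$, where $P$ is the law of the data. Define
$$\eta:=\sup_{D\in\mathcal X}\|\Lambda_{J+1}(D)\|_\infty .$$
Thus $\eta=0$ exactly when, in each diagram, no $t$ lies in more than $J$ of the open intervals $(a,b)$. This places no bound on the number of points.

**Labels.** For $C=(c_1,\dots,c_K)\in\mathcal C_K:=\mathcal X^K$, the label $\pi(D\,|\,C)$ minimizes $d_B(D,c_k)$ over $k$. The label $\pi(\Lambda(D)\,|\,\Lambda(C))$ minimizes $\|\Lambda(D)-\Lambda(c_k)\|_\infty$.

**Risk.** Let $q\ge1$ and let $P$ be a law on $\mathcal X$. The population risks are
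$$R_{\mathcal D}(C):=\mathbb E\min_k d_B(D,c_k)^q,\qquad R_\Lambda(\Lambda(C)):=\mathbb E\min_k\|\Lambda(D)-\Lambda(c_k)\|_\infty^q .$$
Their infima over $\mathcal C_K$ are $R^*_{\mathcal D}$ and $R^*_\Lambda$, and (2) gives $R^*_\Lambda\le R^*_{\mathcal D}$. A hat denotes the corresponding quantity for the empirical law of $D_1,\dots,D_n\in\mathcal X$.

## 4 THEORETICAL PROPERTIES

Section 4.1 states the inverse stability theorem (Theorem 4.1) and its consequence for labels (Corollary 4.2). Section 4.2 derives the risk bounds (Theorem 4.3). Section 4.3 treats Hilbert-space centers (Theorem 4.4), and Section 4.4 gives the resulting algorithm. All proofs are in Appendix A.

### 4.1 INVERSE STABILITY AND LABELS

**Theorem 4.1** (Inverse stability of landscapes)**.** *For all $D,D'\in\mathcal X$,*
$$d_B(D,D')\le 3J\,\|\Lambda(D)-\Lambda(D')\|_\infty+\eta, \tag{3}$$
*and for every $1\le p<\infty$,*
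$$d_B(D,D')\le 2\big(16J\,\|\Lambda(D)-\Lambda(D')\|_p\big)^{p/(p+1)}+\eta. \tag{4}$$

The factor $J$ only undoes the normalization of the norm. Taking $\mathcal X=\{D,D'\}$ and $J$ large gives the inequality of the introduction, and also $d_B(D,D')^2\le64\sum_j\|\lambda_j-\lambda_j'\|_1$. The exponent in (4) is forced by scaling.

The coefficient of $\eta$ cannot be reduced. For $0<\eta<5$, adding the point $(5-\eta,5+\eta)$ to $J$ copies of $(0,10)$ leaves $\Lambda$ unchanged and moves the diagram by $\eta$. This example also shows that a positive bi-Lipschitz constant need not exist when $\eta>0$.

The proof counts the points in a rectilinear region by inclusion–exclusion at its corners, as Cohen-Steiner et al. [2007] do for boxes. It obtains a matching from Hall's theorem, a tool used for stability by Bjerkevik [2021]. The new step is to move all sides of the region simultaneously, so that the rank functions of the two diagrams agree wherever perpendicular sides meet. The displacement needed does not depend on the number of sides.

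**Corollary 4.2** (Label preservation with explicit margins)**.** *Let $D\in\mathcal X$ and $C\in\mathcal C_K$, and fix an index $k_0$. Suppose that one of the following holds:*

1. *$d_B(D,c_k)>3J\,d_B(D,c_{k_0})+\eta$ for all $k\ne k_0$;*
2. *$\|\Lambda(D)-\Lambda(c_k)\|_\infty>3J\,\|\Lambda(D)-\Lambda(c_{k_0})\|_\infty+\eta$ for all $k\ne k_0$.*

*Then $\pi(D\,|\,C)=\pi(\Lambda(D)\,|\,\Lambda(C))=k_0$.*

The certificates in Theorems 4.1 and 4.2 of Lee and Kim require bottleneck distances between samples and centers. The second condition above is checked from landscapes alone.

### 4.2 RISK CALIBRATION

**Theorem 4.3** (Unconditional surrogate bound)**.** *For every law $P$ on $\mathcal X$ and every $C\in\mathcal C_K$,*
$$R_\Lambda(\Lambda(C))^{1/q}\le R_{\mathcal D}(C)^{1/q}\le 3J\,R_\Lambda(\Lambda(C))^{1/q}+\eta. \tag{5}$$
*Suppose further that the diagrams of $\mathcal X$ lie in the window $[0,T]$. Let $D_1,\dots,D_n$ be i.i.d. with law $P$, and let $\widehat C\in\mathcal C_K$ satisfy $\widehat R_\Lambda(\Lambda(\widehat C))\le\widehat R^*_\Lambda+\varepsilon_n$. Then, with probability at least $1-\delta$,*
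$$R_{\mathcal D}(\widehat C)^{1/q}\le 3J\big(R^*_\Lambda+\varepsilon_n+2\Gamma_n\big)^{1/q}+\eta,\qquad \Gamma_n:=c\,qT^q\,\frac{K+\sqrt{\log(2/\delta)}}{\sqrt n}, \tag{6}$$
*where $c$ is an absolute constant. If $\eta=0$, then on the same event*
$$R_{\mathcal D}(\widehat C)-R^*_{\mathcal D}\le(3J)^q(\varepsilon_n+2\Gamma_n)+\big((3J)^q-1\big)R^*_\Lambda. \tag{7}$$

Inequality (7) is the conclusion of Theorem 4.6 of Lee and Kim with $\alpha=1/(3J)$. Their bi-Lipschitz hypothesis and their deviation hypothesis are now both proved. Inequalities (5) and (6) also cover laws for which no positive $\alpha$ exists. If a particular law is known to admit $\alpha>1/(3J)$, their bound remains the better one for that law.

### 4.3 HILBERT-SPACE CENTERS

Let the data lie in the window $[0,T]$. Equip $\mathcal H=L^2([0,T])^J$ with the norm $\|f\|_{\mathcal H}^2=\frac1J\sum_j\|f_j\|_2^2$. For $M=(\mu_1,\dots,\mu_K)\in\mathcal H^K$, the usual k-means objective is
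$$\widehat R_{\mathcal H}(M):=\frac1n\sum_{i=1}^n\min_k\|\Lambda(D_i)-\mu_k\|_{\mathcal H}^2 .$$
The $\mu_k$ need not be landscapes. We use the snapping step of Lee and Kim in this norm: $c_k^{\rm snap}$ is a sample diagram minimizing $\|\Lambda(D_i)-\mu_k\|_{\mathcal H}$.

**Theorem 4.4** (Bottleneck risk of Hilbert k-means)**.** *Let $q=2$. For every $M\in\mathcal H^K$,*
$$\widehat R_{\mathcal D}(C^{\rm snap})^{1/2}\le 21\big(J^2\widehat R_{\mathcal H}(M)\big)^{1/3}+\eta .$$
*If $\widehat R_{\mathcal H}(M)\le\kappa\inf\widehat R_{\mathcal H}$, then*
$$\widehat R_{\mathcal D}(C^{\rm snap})^{1/2}\le 21\big(\kappa J^2T\,\widehat R^*_{\mathcal D}\big)^{1/3}+\eta. \tag{8}$$

No margin condition is needed, and no separate snapping error appears.

### 4.4 ALGORITHM

Compute the top $J$ landscapes, seed $K$ centers by k-means++ in $\mathcal H$, run any number of Lloyd iterations in $\mathcal H$, and snap. The seeding has expected cost at most $8(\ln K+2)$ times the optimum [Arthur and Vassilvitskii, 2007], and Lloyd iterations do not increase the cost. By Jensen's inequality, (8) therefore holds in expectation with $\kappa=8(\ln K+2)$. The procedure computes no bottleneck distance.

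## 5 LOWER BOUNDS

All examples in this section have $\eta=0$, so the losses they exhibit are not caused by truncation.

**Proposition 5.1** (The factor $2J$ is necessary)**.** *Let $J\ge2$, $K=2$ and $0<\beta<2J$. There is a law $P$ on a set $\mathcal X$ of three diagrams such that every minimizer $C$ of $R_\Lambda(\Lambda(\cdot))$ satisfies $R_{\mathcal D}(C)>\beta^qR^*_{\mathcal D}>0$.*

Thus the bias in (7) is a real feature of landscape clustering. It persists with infinite data and exact optimization. Reweighting the levels cannot improve the order of the distortion either.

**Proposition 5.2** (Other ways of combining levels)**.** *Let $\mathcal N$ be a norm on $\mathbb R^J$ that is nondecreasing in each coordinate on $[0,\infty)^J$. Suppose that $m_1,m_2>0$ satisfy*
$$m_1\,d_B(D,D')\le\mathcal N\big((\|\Lambda_j(D)-\Lambda_j(D')\|_\infty)_{j\le J}\big)\le m_2\,d_B(D,D')$$
*for all diagrams with at most $J$ points. Then $m_2/m_1\ge2J-1$.*

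The last example shows that the cube root in (8), and the dependence on $J$ and $T$, are necessary.

**Proposition 5.3** (Sharpness for Hilbert k-means)**.** *Let $J\ge1$, $T\ge24J$ and $K=q=2$. There is a sample of four diagrams in the window $[0,T]$ for which snapping the exact minimizer of $\widehat R_{\mathcal H}$ gives*
$$\widehat R_{\mathcal D}(C^{\rm snap})^{1/2}\ge\tfrac16\big(J^2T\,\widehat R^*_{\mathcal D}\big)^{1/3}\qquad\text{and}\qquad\widehat R_{\mathcal D}(C^{\rm snap})\ge\frac{JT}{100}\,\widehat R^*_{\mathcal D}>0 .$$

In particular, Hilbert k-means has no finite approximation ratio for the bottleneck objective, even when $J=1$.

## 6 CONCLUSION

Summing over levels makes the landscape map inversely Lipschitz with an absolute constant. This turns the conditional calibration of Lee and Kim into a theorem for every distribution. For $J\ge2$, its factor is within $3/2$ of optimal. The $L^p$ version determines the worst-case bottleneck risk of Hilbert k-means up to an absolute constant. Whether the constant $3$ in (3) can be lowered to $2$ remains open.

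# Appendix

## A PROOFS

### A.1 INVERSE STABILITY

Fix $D,D'\in\mathcal X$, with landscapes $\lambda_j$ and $\lambda_j'$.

**Coordinates.** In this subsection a diagram point $(a,b)$ is represented by $(a,-b)$, which preserves $\ell^\infty$ distances. We order $\mathbb R^2$ coordinatewise and write $\mathbf 1=(1,1)$. For $z=(x,y)$, put
$$t(z)=\frac{x-y}2,\qquad h(z)=-\frac{x+y}2,\qquad N_D(z)=\#\{u\in D:u\le z\}.$$
The function $h$ is nonincreasing and 1-Lipschitz for $\ell^\infty$, and $h(u)$ is the cost of leaving $u$ unmatched. When $h(z)>0$, (1) reads
$$N_D(z)\ge j\iff\lambda_j(t(z))\ge h(z). \tag{9}$$
Define the *disagreement set* and the *bands*
$$B=\{z:h(z)>\eta,\ N_D(z)\ne N_{D'}(z)\},$$
$$B_j=\{z:\min(\lambda_j,\lambda'_j)(t(z))<h(z)\le\max(\lambda_j,\lambda_j')(t(z))\}.$$
If $h(z)>\eta$, both counts are at most $J$ by (9). Applying (9) again gives $B\subset B_1\cup\dots\cup B_J$.

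**Sides and Corners.** Fix $L>0$. A *region* $R$ is a finite union of cells $(iL,(i+1)L]\times(kL,(k+1)L]$ with $i,k\in\mathbb Z$. A grid edge is a *boundary edge* if exactly one of its two adjacent cells is in $R$. Each grid vertex meets zero, two or four boundary edges.

Cut the boundary at every vertex where a vertical and a horizontal boundary edge meet. The resulting closed segments are the *sides*. Since sides are unions of grid edges,
$$\text{perpendicular sides at }\ell^\infty\text{ distance less than }L\text{ share an endpoint.} \tag{10}$$

A *corner* is a pair $\gamma=(\sigma,\tau)$ consisting of a vertical and a horizontal side, chosen as follows. If exactly two sides end at a vertex, they form a corner. If four sides end there, we call the vertex *double* and form two corners:

- $\gamma^+$, from the upward side $\sigma^+$ and the rightward side $\tau^+$;
- $\gamma^-$, from the downward side $\sigma^-$ and the leftward side $\tau^-$.

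Every side then belongs to exactly two corners, one at each end.

**Placements.** A *placement* $\xi$ assigns an abscissa $\xi_\sigma$ to each vertical side and an ordinate $\xi_\tau$ to each horizontal side. The original placement is $\xi^\circ$. The corner $\gamma=(\sigma,\tau)$ has position $\gamma(\xi)=(\xi_\sigma,\xi_\tau)$. For any side $\sigma$, the *moved side* $\sigma(\xi)$ is the closed segment joining the positions of its two corners.

A placement has *displacement at most $w$* if $0\le\xi-\xi^\circ\le w$ in every coordinate. In that case $\sigma(\xi)\subset\sigma+[0,w]^2$. A placement is *clean* if no point of $B$ lies on both a moved vertical side and a moved horizontal side.

**Lemma A.1** (From clean placements to matchings)**.** *Let $L>0$ and $w\ge0$. If every region has a clean placement of displacement at most $w$, then $d_B(D,D')\le L+w+\eta$.*

*Proof.* Put $r=L+w$. Let $A$ be a nonempty sub-multiset of $D$ whose points satisfy $h>r+\eta$, and let $U=A+[-r,r]^2$. Then $h>\eta$ on $U$. We claim that $U$ contains at least $|A|$ points of $D'$.

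Let $R$ be the union of the cells whose closures meet $A-[0,w]^2$. Every boundary edge lies in the closure of a cell outside $R$, so $\partial R$ misses $A-[0,w]^2$. Also $\overline R\subset A+[-r,L]^2$. Hence
$$A\subset R,\qquad A\cap(\partial R+[0,w]^2)=\varnothing,\qquad\overline R+[0,w]^2\subset U. \tag{11}$$
Let $\xi$ be a clean placement for $R$ of displacement at most $w$.

Call $\psi$ a *step function* if it is a finite linear combination of indicators of bounded rectangles $(x_1,x_2]\times(y_1,y_2]$. Let
$$\Delta\psi(z)=\psi_{\rm SW}-\psi_{\rm SE}-\psi_{\rm NW}+\psi_{\rm NE},$$
where the four terms are the values of $\psi$ near $z$ in the four open quadrants at $z$. Checking one rectangle and using linearity gives the finite sums
$$\psi(u)=\sum_z\Delta\psi(z)\,\mathbb 1[u\le z],\qquad\sum_{u\in D}\psi(u)=\sum_z\Delta\psi(z)\,N_D(z). \tag{12}$$

For $\psi=\mathbb 1_R$, the coefficient $\Delta\psi$ is $\pm1$ at a vertex with one corner, $\pm2$ at a double vertex, and zero elsewhere. Divide it equally among the corners at that vertex, obtaining signs $\operatorname{sgn}\gamma=\pm1$.

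The two corners of a side have opposite signs. Indeed, along a vertical side the difference $\mathbb 1_R(\text{left})-\mathbb 1_R(\text{right})$ is constant. It equals the sign of the upper corner and minus the sign of the lower one. Horizontal sides are symmetric.

Now define
$$\varphi(u)=\sum_\gamma\operatorname{sgn}(\gamma)\,\mathbb 1[u\le\gamma(\xi)].$$
With $\xi^\circ$ in place of $\xi$, this sum is $\mathbb 1_R$ by (12). Pass from $\xi^\circ$ to $\xi$ one side at a time. Moving a vertical side $\sigma$ changes the value at $(x,y)$ by
$$\pm\mathbb 1[\xi^\circ_\sigma<x\le\xi_\sigma]\,\big(\mathbb 1[y\le y_1]-\mathbb 1[y\le y_2]\big),$$
where $y_1,y_2$ are the current ordinates of its corners. This is a step function supported in $\sigma+[0,w]^2$. The same holds for horizontal sides.

Thus $\varphi$ is a step function that equals $\mathbb 1_R$ outside $\partial R+[0,w]^2$. By (11), the step function $\psi=\mathbb 1[\varphi\ge1]$ equals $1$ on $A$ and $0$ outside $U$.

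Group the terms of $\varphi$ in pairs according to their vertical side. The pair belonging to $\sigma$ is
$$\pm\mathbb 1[x\le\xi_\sigma]\,\big(\mathbb 1[y\le y_1]-\mathbb 1[y\le y_2]\big),$$
where $y_1,y_2$ are now the final ordinates. This function is independent of $x$ near any point outside $\sigma(\xi)$. So if $z$ lies on no moved vertical side, then $\varphi$ and $\psi$ are independent of $x$ near $z$, and $\Delta\psi(z)=0$. The same argument applies to horizontal sides.

Therefore every $z$ with $\Delta\psi(z)\ne0$ lies on two perpendicular moved sides. Such a point is in $U$ by (11), and is outside $B$ because $\xi$ is clean. Hence $N_D(z)=N_{D'}(z)$. By (12),
$$|A|\le\sum_{u\in D}\psi(u)=\sum_{u\in D'}\psi(u)\le|D'\cap U|,$$
which proves the claim.

Join $u\in D$ to $u'\in D'$ when $\|u-u'\|_\infty\le r$. By the claim and Hall's theorem, some matching covers all points of $D$ with $h>r+\eta$. By symmetry, another covers all such points of $D'$.

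In a bipartite graph, if a vertex set in each of the two parts can be covered by a matching, then a single matching covers both sets [Mendelsohn and Dulmage, 1958]. In this matching, every pair costs at most $r$ and every unmatched point costs at most $r+\eta$. □

To construct clean placements, put
$$\omega_j=\|\lambda_j-\lambda_j'\|_\infty,\qquad\omega=\sum_{j\le J}\omega_j=J\|\Lambda(D)-\Lambda(D')\|_\infty .$$

**Lemma A.2** (A potential for the disagreement set)**.** *There is a continuous nondecreasing function $F:\mathbb R^2\to[0,\omega]$ such that:*

1. *$F(z+s\mathbf 1)\le F(z)+s$ for all $z$ and all $s\ge0$;*
2. *for every $z\in B$, equality holds for some $s>0$.*

*Proof.* A *chain of length $\ell\ge0$ ending at $z$* is a map $\zeta:[0,\ell]\to\mathbb R^2$, not necessarily continuous, such that
$$\zeta(\ell)=z,\qquad\zeta([0,\ell))\subset B,\qquad\zeta(s')\ge\zeta(s)+(s'-s)\mathbf 1\quad\text{for }s\le s'.$$
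Let $F(z)$ be the supremum of the lengths of chains ending at $z$.

We first show that there are no $z,z'\in B_j$ with $z'\ge z''$, where $z''=z+\omega_j\mathbf 1$. For such points we would have $t(z'')=t(z)$ and
$$0<h(z')\le h(z'')=h(z)-\omega_j\le\min(\lambda_j,\lambda_j')(t(z)).$$
By (9), both counts would be at least $j$ at $z''$, and hence at $z'$. By (9) again, this contradicts $z'\in B_j$.

For any chain, the set $\{s:\zeta(s)\in B_j\}$ therefore has diameter at most $\omega_j$. These $J$ sets cover $[0,\ell)$, so $\ell\le\omega$. Thus $F\le\omega$.

The endpoint of a chain can be replaced by any larger point, so $F$ is nondecreasing. Given a chain of length $\ell>s$ ending at $z+s\mathbf 1$, restrict it to $[0,\ell-s)$ and append the endpoint $z$. The result is a chain of length $\ell-s$, which proves the first property. That property and monotonicity make $F$ 1-Lipschitz for $\ell^\infty$.

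Finally, let $z\in B$. The diagrams are finite and the counts are defined by weak inequalities. So there is $s>0$ with $z+s'\mathbf 1\in B$ for all $s'\in[0,s]$. Appending this segment lengthens any chain ending at $z$ by $s$, which proves the second property. □

*Proof of Theorem 4.1, inequality (3).* Fix $L>\omega$ and a region. We construct a clean placement of displacement at most $2\omega$. Lemma A.1 then gives $d_B(D,D')\le L+2\omega+\eta$, and (3) follows by letting $L\downarrow\omega$.

*Step 1: a greatest fixed point.* For a side $\sigma$ of either direction, with corners $\gamma,\gamma'$, define
$$\Psi(\xi)_\sigma=\xi^\circ_\sigma+F(\gamma(\xi))+F(\gamma'(\xi)).$$
The map $\Psi$ is continuous and nondecreasing, and its values lie between $\xi^\circ$ and $\xi^\circ+2\omega$. We use the standard monotone iteration [cf. Tarski, 1955]. The iterates of $\Psi$ starting from $\xi^\circ+2\omega$ decrease to a fixed point $\xi$, of displacement at most $2\omega$.

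Any $\xi'$ with $\xi'\le\Psi(\xi')$ lies below the starting point. By induction it lies below every iterate, so $\xi'\le\xi$.

*Step 2: no corner lies in $B$.* Suppose that $\gamma(\xi)\in B$. Take $s>0$ from the second property in Lemma A.2. Let $\xi'$ be obtained from $\xi$ by adding $s$ to the coordinates of the two sides of $\gamma$.

The value of $F$ increases by $s$ at $\gamma$, and decreases at no corner. Hence $\Psi(\xi')\ge\xi'$. Step 1 gives $\xi'\le\xi$, a contradiction.

*Step 3: at a double vertex, $\gamma^-(\xi)\le\gamma^+(\xi)$.* Let the vertex be $v$. The two positions coincide at the start of the iteration. Suppose that the inequality holds at some iterate, so that the abscissa of $\sigma^-$ is at most that of $\sigma^+$.

The other corner of $\sigma^-$ has ordinate at most $v_y-L+2\omega<v_y+L$. The other corner of $\sigma^+$ has ordinate at least $v_y+L$. So each corner of $\sigma^-$ is coordinatewise at most the corresponding corner of $\sigma^+$.

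The two sides have the same original abscissa and $F$ is nondecreasing. Their abscissae therefore remain ordered after applying $\Psi$. The argument for $\tau^-$ and $\tau^+$ is symmetric, and the inequality passes to the limit.

*Step 4: locating the moved sides.* Let $\Theta(z)=z-F(z)\mathbf 1$, with coordinates $\Theta_x$ and $\Theta_y$. Let $\sigma$ be a vertical side with corner positions $z_1,z_2$, and let $z\in\sigma(\xi)$. Then $F(z)$ lies between $F(z_1)$ and $F(z_2)$. The fixed point equation gives
$$\Theta_x(z)=\xi^\circ_\sigma+F(z_1)+F(z_2)-F(z)\in\xi^\circ_\sigma+[0,\omega].$$
The analogous statement holds for $\Theta_y$ on horizontal sides. In particular, every corner satisfies $\Theta(\gamma(\xi))\in\gamma(\xi^\circ)+[0,\omega]^2$.

Since $F$ is 1-Lipschitz, $\Theta_y$ is nondecreasing along vertical lines and $\Theta_x$ is nondecreasing along horizontal lines. It follows that, for every side,
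$$\Theta(\sigma(\xi))\subset\sigma+[0,\omega]^2. \tag{13}$$

Moreover, each side has original length at least $L>\omega$. On a vertical side, $\Theta_y$ is thus strictly larger at the originally upper corner, so that corner is still the upper one. Likewise, the two ends of a horizontal side keep their order.

*Step 5: the placement is clean.* Let $z\in\sigma(\xi)\cap\tau(\xi)$, with $\sigma$ vertical and $\tau$ horizontal. By (13), the original sides are at distance at most $\omega<L$. By (10), they share an endpoint.

If they form a corner, then $z$ is its position, and $z\notin B$ by Step 2. Otherwise the common endpoint is double, with one side belonging to $\gamma^+$ and the other to $\gamma^-$. Since the ends of sides keep their order, $\gamma^+(\xi)\le z\le\gamma^-(\xi)$. Step 3 forces $z=\gamma^+(\xi)$, and again $z\notin B$. □

*Proof of Theorem 4.1, inequality (4).* Choose $L>0$ with $L^{1+1/p}>16J\|\Lambda(D)-\Lambda(D')\|_p$. For a grid vertex $v$, let $Q_v=v+[0,L)^2$. On $Q_v$, the coordinate $t$ ranges over an interval $I$ of length $L$, and $dx\,dy=2\,dt\,dh$. By Hölder's inequality,
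$$\operatorname{area}(B\cap Q_v)\le2\sum_{j\le J}\int_I|\lambda_j-\lambda'_j|\le2L^{1-1/p}J\|\Lambda(D)-\Lambda(D')\|_p<\frac{L^2}8 .$$

Fix a region, and consider a horizontal side $\tau$ with endpoints $v,v'$. By Fubini's theorem, we can choose $\xi_\tau\in\xi^\circ_\tau+[0,L)$ so that the line $y=\xi_\tau$ meets $B\cap(Q_v\cup Q_{v'})$ in length less than $L/4$. Do this for every horizontal side.

A vertical side $\sigma$ shares an endpoint with at most four horizontal sides. For each such $\tau$, the set of $x\in\xi^\circ_\sigma+[0,L)$ with $(x,\xi_\tau)\in B$ has length less than $L/4$. Choose $\xi_\sigma$ in this interval outside all these sets.

All displacements are less than $L$. By (10), perpendicular moved sides can meet only if the original sides share an endpoint. The meeting point is then $(\xi_\sigma,\xi_\tau)\notin B$, so the placement is clean. Lemma A.1 with $w=L$ gives $d_B(D,D')\le2L+\eta$. Taking the infimum over admissible $L$ proves (4). □

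### A.2 CLUSTERING GUARANTEES

*Proof of Corollary 4.2.* Write $d_k=d_B(D,c_k)$ and $l_k=\|\Lambda(D)-\Lambda(c_k)\|_\infty$. By (2) and (3), $l_k\le d_k\le3Jl_k+\eta$. Let $k\neq k_0$.

The first condition gives $d_k>d_{k_0}$ and $3Jl_k\ge d_k-\eta>3Jd_{k_0}\ge3Jl_{k_0}$. The second gives $l_k>l_{k_0}$ and $d_k\ge l_k>3Jl_{k_0}+\eta\ge d_{k_0}$. □

*Proof of Theorem 4.3.* In the notation above, $\min_kl_k\le\min_kd_k\le3J\min_kl_k+\eta$. Taking $L^q(P)$ norms proves (5).

The deviation bound uses standard empirical-process tools [Boucheron et al., 2013]. For a function class $\mathcal G$ and independent uniform signs $\epsilon_i$, write
$$\operatorname{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_ig(D_i).$$
Let $\mathcal L$ be the set of nonnegative 1-Lipschitz functions vanishing outside $[0,T]$. It is compact in the sup norm and contains every landscape in question. Its metric entropy at scale $s\le T$ is $O(T/s)$ [Kolmogorov and Tikhomirov, 1961].

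For each $j$, the class $\{D\mapsto\|\Lambda_j(D)-\mu\|_\infty:\mu\in\mathcal L\}$ inherits this entropy bound. By Dudley's inequality, its Rademacher average is at most an absolute constant times
$$n^{-1/2}\int_0^T\sqrt{T/s}\,ds=2T/\sqrt n .$$
Rademacher averages are subadditive. Averaging over $j$ therefore gives the same bound for $\{D\mapsto\|\Lambda(D)-\mu\|_\infty:\mu\in\mathcal L^J\}$.

Since $\min(g,g')=\frac12(g+g'-|g-g'|)$, the contraction inequality shows that the class of minima of two classes has average at most the sum of their averages. The minimum over $K$ centers thus has average $O(KT/\sqrt n)$. The map $s\mapsto s^q$ is $qT^{q-1}$-Lipschitz on $[0,T]$, so the loss class has average $O(qT^qK/\sqrt n)$.

Losses lie in $[0,T^q]$. Apply symmetrization and the bounded differences inequality to each sign of the deviation. With probability at least $1-\delta$,
$$\sup_{C\in\mathcal C_K}\big|R_\Lambda(\Lambda(C))-\widehat R_\Lambda(\Lambda(C))\big|\le\Gamma_n .$$
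On this event, $R_\Lambda(\Lambda(\widehat C))\le R_\Lambda^*+\varepsilon_n+2\Gamma_n$, and (5) gives (6). When $\eta=0$, raising (6) to the power $q$ and using $R^*_{\mathcal D}\ge R^*_\Lambda$ gives (7). □

*Proof of Theorem 4.4.* Let $\mu_k$ be a center nearest to $\Lambda(D_i)$, at distance $m_i$. We use the usual factor-two argument for moving centers to data points. By the definition of snapping, $\|\Lambda(c_k^{\rm snap})-\mu_k\|_{\mathcal H}\le m_i$, so $\|\Lambda(D_i)-\Lambda(c_k^{\rm snap})\|_{\mathcal H}\le2m_i$.

The Cauchy–Schwarz inequality gives $\|f\|_2\le\|f\|_{\mathcal H}$. Hence (4) with $p=2$ yields
$$d_B(D_i,c_k^{\rm snap})\le2(32Jm_i)^{2/3}+\eta\le21(Jm_i)^{2/3}+\eta .$$
Minkowski's inequality and the bound $(\frac1n\sum_im_i^{4/3})^{1/2}\le(\frac1n\sum_im_i^2)^{1/3}$ prove the first claim.

By (2), $\|\Lambda(D)-\Lambda(D')\|_{\mathcal H}^2\le T\,d_B(D,D')^2$. So $\inf\widehat R_{\mathcal H}\le T\widehat R^*_{\mathcal D}$, and (8) follows. □

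### A.3 LOWER BOUNDS

We return to birth–death coordinates, and write $J\cdot(a,b)$ for $J$ copies of a point.

*Proof of Proposition 5.1.* For $\theta\in(1/J,1)$, give masses $\frac12,\frac14,\frac14$ to
$$\begin{aligned}D_0&=\{(0,10),(2,20)\}\cup J\cdot(30,40),\\ D_1&=\{(1,20),(2,10)\}\cup J\cdot(30,40),\\ D_2&=\{(0,10),(2,20)\}\cup J\cdot(30+\theta,40).\end{aligned}$$
Since $J\ge2$, we have $\eta=0$.

On $[0,20]$, the second landscapes of $D_0$ and $D_1$ both equal the tent of $(2,10)$. So these diagrams differ only at the first level. That difference is piecewise linear, with values $0,1,1,-1,-1,0$ at $t=0,1,5,6,10.5,11$, and it vanishes outside $[0,11]$. Hence $\|\Lambda(D_0)-\Lambda(D_1)\|_\infty=1/J$. The landscape distance from $D_2$ to either of the others is at least $\theta$.

The point $(0,10)$ costs at least $2$ in any matching with $D_1$. It follows that $d_B(D_1,D_0)=d_B(D_1,D_2)=2$, while $d_B(D_0,D_2)=\theta$.

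Omitting $D_0$, $D_1$ or $D_2$ from the centers gives landscape risk $\frac12J^{-q}$, $\frac14J^{-q}$ or at least $\frac14\theta^q$, respectively. The only minimizing set of centers is therefore $\{D_0,D_2\}$, whose diagram risk is $2^q/4$. The optimal diagram risk is $\theta^q/4$, attained by $\{D_0,D_1\}$. The ratio $(2/\theta)^q$ tends to $(2J)^q$ as $\theta\downarrow1/J$. □

*Proof of Proposition 5.2.* We use a pair in the spirit of the examples of Bubenik [2020, Section 6]:
$$G=\{(0,6J)\}\cup\{(2i,12J):1\le i<J\},$$
$$G'=\{(2J-1,6J)\}\cup\{(2i-1,12J):1\le i<J\}.$$
The point $(0,6J)$ costs at least $2J-1$ in any matching, so $d_B(G,G')\ge2J-1$.

Consider the births of the points with death at least $b$.

- For $b\le6J$, they are $\{0,2,\dots,2J-2\}$ in $G$ and $\{1,3,\dots,2J-1\}$ in $G'$.
- For $6J<b\le12J$, they are $\{2i:1\le i<J\}$ and $\{2i-1:1\le i<J\}$.
- For larger $b$, there are none.

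In each case the two sets can be paired at distance $1$. By (1), $\|\Lambda_j(G)-\Lambda_j(G')\|_\infty\le1$ for all $j$. Thus $(2J-1)m_1\le\mathcal N(1,\dots,1)$.

The diagrams $J\cdot(0,4)$ and $J\cdot(1,4)$ have bottleneck distance $1$, and each of their $J$ landscapes differs by exactly $1$. Thus $\mathcal N(1,\dots,1)\le m_2$. □

*Proof of Proposition 5.3.* Put $\theta=10\sqrt{J/T}$, so that $\theta<3\le T/8$. With $G,G'$ as above, let
$$H_0=G\cup J\cdot(\tfrac T2,T),\qquad H_1=G'\cup J\cdot(\tfrac T2,T),\qquad H_2=G\cup J\cdot(\tfrac T2+\theta,T).$$
Take $\mathcal X=\{H_0,H_1,H_2\}$ and the sample $H_0,H_0,H_1,H_2$. Since $12J\le T/2$, we have $\eta=0$.

Let $f_i=\Lambda(H_i)-\Lambda(H_0)$ and $d_i=\|f_i\|_{\mathcal H}$. The components of $f_1$ are bounded by $1$ and supported in $[0,12J]$. Those of $f_2$ are supported in $[T/2,T]$, and have modulus $\theta$ on $[T/2+\theta,3T/4]$. Hence $f_1\perp f_2$ and
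$$0<d_1^2\le12J<\theta^2T/8\le d_2^2 .$$

Nearest-center assignment with a fixed tie-breaking rule keeps the two copies of $H_0$ together. Merging $H_0$ with $H_1$, $H_0$ with $H_2$, or $H_1$ with $H_2$ has total squared error
$$\tfrac23d_1^2,\qquad\tfrac23d_2^2,\qquad\tfrac12(d_1^2+d_2^2),$$
respectively. A single cluster costs at least as much as each of these. The first value is strictly the smallest, so the optimal centers are $\Lambda(H_0)+f_1/3$ and $\Lambda(H_2)$. They snap to $H_0$ and $H_2$.

Both snapped centers contain $(0,6J)$, so both are at bottleneck distance at least $2J-1\ge J$ from $H_1$. Hence $\widehat R_{\mathcal D}(C^{\rm snap})\ge J^2/4$. Two centers cannot cover three distinct diagrams at zero cost, and the choice $\{H_0,H_1\}$ shows that
$$0<\widehat R^*_{\mathcal D}\le\theta^2/4=25J/T .$$
Both claimed inequalities follow, the first because $25^{1/3}<3$. □
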